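# On the exact order of approximation of smooth functions by sigmoidal networks with few scales

Claude

*Autonomous unpublished manuscript*

Maiorov and Meir showed that the error of approximation of a Sobolev class by networks of $n$ logistic units lies between $(n\ln n)^{-r/d}$ and $n^{-r/d}$. We show that in $L_q$, $q\geqslant2$, the factor $\ln n$ in their lower bound may be replaced by $1+h$, where $h\leqslant\ln n$ is the entropy of the distribution of the units among scales, that is, among the lengths of the inner weight vectors. No parameter is assumed to be bounded or to depend continuously on the target. This yields the exact order $n^{-r/d}$ for networks with a bounded number of scales, and for multi-resolution networks, with the scales, directions, biases and outer weights all chosen freely. The proof uses the wave equation to map the networks into complex algebraic varieties of small degree.

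**Keywords:** neural networks, sigmoidal functions, lower bounds, Sobolev classes, wave equation

## 1. Introduction

A basic problem of non-linear approximation is to decide whether a family with $n$ free parameters can approximate smooth functions better than a linear space of dimension $n$. We study it for the neural network manifold

$$H_n(\varphi)=\Big\{g(x)=\sum_{i=1}^n c_i\varphi(a_i\cdot x+b_i):\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\}\tag{1}$$

and the Sobolev class $W_p^{r,d}$. Our main interest is the standard sigmoid $\sigma(t)=(1+e^{-t})^{-1}$.

Upper bounds of order $n^{-r/d}$ were obtained by Mhaskar [15] and Petrushev [17]. By the theorem of DeVore et al. [4], this order is optimal if the parameters depend continuously on the target. Without that requirement the answer depends on $\varphi$. For $d\geqslant2$, the best lower bound valid for all activations has order $n^{-r/(d-1)}$ (Maiorov [11], see also [6]), and it is attained by a special sigmoid [13].

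For $\sigma$ and for piecewise polynomials, Maiorov and Meir [12] used Warren's count of sign patterns [20] to prove the lower bound $c(n\ln n)^{-r/d}$. Petrova and Wojtaszczyk [16] treat more general activations under bounds on the weights, again with a logarithmic loss. The corresponding gap for powers of the ReLU is discussed by Mao et al. [14]. For $\sigma$ with unrestricted weights we know of no improvement of [12].

Call $|a_i|$ the *scale* of the $i$th unit. If the scales take $s$ distinct values, with multiplicities $n_1,\dots,n_s$, the *scale entropy* of the network is

$$\sum_{j=1}^s\frac{n_j}{n}\ln\frac{n}{n_j}\ \leqslant\ \ln s\ \leqslant\ \ln n .\tag{2}$$

Let $H_{n,h}(\varphi)$ consist of the networks (1) with scale entropy at most $h$. Thus $H_{n,\ln n}(\varphi)=H_n(\varphi)$, while $H_{n,0}(\varphi)$ consists of the networks with one common scale, whose value is arbitrary. Petrushev's construction uses a common scale. So do the recent constructions of Li et al. [10] and Fu and Wang [5], which reach the order $n^{-r/d}$ with hidden parameters chosen in advance. The bound of [12] leaves room for a logarithmic gain when these parameters are optimized.

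In this work we prove, for $q\geqslant 2$ and a class of activations containing $\sigma$, that

$$\operatorname{dist}\big(W_p^{r,d},H_{n,h}(\varphi),L_q\big)\geqslant c\,\big(n(1+h)\big)^{-r/d}.$$

For $h=\ln n$ this is the bound of [12]. It is stronger whenever $h=o(\ln n)$, and for $\sigma$ and bounded $h$ it gives the exact order. The only case of the exact order previously known to us is that of one scale and $d=1$. There a change of variable turns the network into a rational function, as observed by Williamson and Bartlett [21]. We do not close the gap for the whole of $H_n(\sigma)$, and we obtain no improvement for $q<2$.

As in [12], we pass to a finite-dimensional problem. However, on a grid of $N$ points a single unit describes a variety whose degree is a higher power of $N$. We therefore replace point values by $N$ functionals built from the wave propagator. For these, the units of a given scale describe a variety of degree $O(N)$. Permuting units of equal scale does not change the network, and this divides the Bézout number by $\prod n_j!$, which removes the logarithm.

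The individual tools are classical. Localization by finite propagation speed goes back to Cheeger et al. [2], the division by $n!$ is familiar from secant varieties, and counting separated points by the volume of a complex variety is an argument of Gromov [7].

Section 2 introduces the activations and the functionals, and section 3 gives the upper bound. The lower bound is proved in section 4 and applied to the standard sigmoid in section 5.

## 2. A lattice representation for neural networks

Let $B^d(\rho)$ be the ball of radius $\rho$ about the origin of $\mathbb R^d$, and put $B^d=B^d(1)$ and $L_q=L_q(B^d)$. For an integer $r\geqslant1$ and $1\leqslant p\leqslant\infty$ let

$$W_p^{r,d}=\Big\{f:\ \max_{|\beta|\leqslant r}\|\partial^\beta f\|_{L_p}\leqslant1\Big\},\qquad \operatorname{dist}(W,H,L_q)=\sup_{f\in W}\inf_{g\in H}\|f-g\|_{L_q}.$$

We write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$, and use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb C^N$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,r,p,q$ and $\varphi$.

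### 2.1. Lattice-algebraic functions

A locally integrable function $\varphi$ on $\mathbb R$ belongs to the class $\mathcal A$ if there is an integer $\kappa\geqslant2$ with the following property. For every integer $M\geqslant1$ there are

- polynomial maps $p_1,\dots,p_\kappa:\mathbb C^2\to\mathbb C^{2M+1}$, of degree at most $\kappa M$ in the first variable and at most $\kappa M^2$ in the second, and
- functions $w_1,\dots,w_\kappa:[0,\infty)\to\mathbb C$,

such that for all $\alpha\geqslant0$ and $b\in\mathbb R$

$$\big(\varphi(b+k\alpha)\big)_{|k|\leqslant M}=\sum_{l=1}^\kappa\gamma_l\,p_l\big(\tau_l,w_l(\alpha)\big)\quad\text{for some }\gamma_l,\tau_l\in\mathbb C.\tag{3}$$

What matters is that the degree in $\tau$ is linear in $M$, and that $w_l$ does not depend on $b$.

The class $\mathcal A$ is a linear space. It is closed under multiplication by $t$: to each map $p_l=(p_{l,k})_k$ one adjoins the map $(kp_{l,k})_k$.

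**Examples.** In each of the following cases one map $p=(p_k)_{|k|\leqslant M}$ suffices.

(a) Let $\varphi(t)=R_1(e^t)/R_2(e^t)$, where $R_1,R_2$ are polynomials and $R_2$ has no positive zeros. Take $w=e^\alpha$, $\tau=e^{b-M\alpha}$ and
$$p_k(\tau,w)=R_1(\tau w^{k+M})\prod_{|j|\leqslant M,\ j\ne k}R_2(\tau w^{j+M}).$$
Hence $\mathcal A$ contains $\sigma$, $\tanh$, the SiLU $t\sigma(t)$, and the Mish function $t\tanh\ln(1+e^t)$.

(b) For $\varphi(t)=e^{-\lambda t^2}$ take $w=e^{-\lambda\alpha^2}$, $\tau=e^{-2\lambda b\alpha}$ and $p_k=\tau^{k+M}w^{k^2}$. Hence $\mathcal A$ contains the Gaussian and its derivatives.

(c) Let $\varphi(t)=e^{\lambda t}$ for $t\geqslant t_0$ and $\varphi(t)=0$ otherwise, where $t_0\geqslant-\infty$. For $|k|\leqslant M$, the condition $b+k\alpha\geqslant t_0$ is equivalent to $k\geqslant\tau$ for some integer $\tau\in[-M,M+1]$. Let $\chi_k$ be the polynomial of degree at most $2M+1$ which, at these integers, equals $1$ for $\tau\leqslant k$ and $0$ for $\tau>k$. Take $w=e^{\lambda\alpha}$ and $p_k=\chi_k(\tau)w^{k+M}$. Hence $\mathcal A$ contains the exponential linear unit.

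### 2.2. The wave transform

Fix an integer $M\geqslant1$ and put $\epsilon=1/(4M)$. Define a map from $\mathbb R^d$ to the unit sphere $S^d\subset\mathbb R^{d+1}$ by

$$E(\xi)=\Big(\cos\epsilon|\xi|,\ \frac{\xi}{|\xi|}\sin\epsilon|\xi|\Big).$$

Let $Y_1,\dots,Y_N$ be real polynomials of degree at most $M$ whose restrictions to $S^d$ form an orthonormal basis, with respect to normalized surface measure, of the space of all such restrictions. Then $N\geqslant cM^d$. The sum $\sum Y_\nu^2$ is invariant under rotations of the sphere, so it equals $N$ there. The vector $\mathbf Y=N^{-1/2}(Y_1,\dots,Y_N)$ therefore satisfies

$$|\mathbf Y|=1\ \text{ on }S^d,\qquad \int_{S^d}|\langle\mathbf Y,u\rangle|^2=\frac{|u|^2}{N}\quad(u\in\mathbb C^N).\tag{4}$$

Each coordinate of $E$ is the Fourier transform of a first derivative of the fundamental solution of the wave equation at time $\epsilon$. This distribution is supported in $B^d(\epsilon)$, by finite propagation speed or by the Paley–Wiener–Schwartz theorem [8, section 7.3]. Since $\mathbf Y$ has degree at most $M$, the function $\mathbf Y(E(\xi))$ is the Fourier transform of a $\mathbb C^N$-valued distribution $\mathcal K$ supported in $B^d(1/4)$. For any distribution $f$ on $\mathbb R^d$ we define

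$$Tf=\mathcal K*f .$$

**Lemma 1.** If $f$ is locally integrable on $\mathbb R^d$ and square integrable on $B^d(1/2)$, then
$$\int_{B^d(1/4)}|Tf(y)|^2dy\leqslant\int_{B^d(1/2)}|f(x)|^2dx .$$

*Proof.* Replacing $f$ by zero outside $B^d(1/2)$ does not change $Tf$ in the interior of $B^d(1/4)$. By (4) and Plancherel's formula, $T$ is an isometry from $L_2(\mathbb R^d)$ into $L_2(\mathbb R^d;\mathbb C^N)$. □

### 2.3. The transform of a network

For $\omega\in S^{d-1}$ and $\lambda\in\mathbb R$ we have

$$\mathbf Y(E(\lambda\omega))=\mathbf Y(\cos\epsilon\lambda,\ \omega\sin\epsilon\lambda)=\sum_{|k|\leqslant M}\mathbf y_k(\omega)e^{\mathrm ik\epsilon\lambda},\tag{5}$$

where the $\mathbf y_k$ are $\mathbb C^N$-valued polynomials of degree at most $M$. The next lemma shows that $T$ samples a ridge function on a lattice whose step does not depend on the direction.

**Lemma 2.** Let $\phi$ be locally integrable on $\mathbb R$, let $\omega\in S^{d-1}$, and put $f(x)=\phi(\omega\cdot x)$. Then for almost every $y$
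$$Tf(y)=\sum_{|k|\leqslant M}\mathbf y_k(\omega)\,\phi(\omega\cdot y+k\epsilon).$$

*Proof.* For $\phi(t)=e^{\mathrm i\lambda t}$ this is (5). A general $\phi$ is the limit, in $L_1$ on every bounded interval, of a sequence of linear combinations of such exponentials. Along this sequence both sides converge as distributions. □

Let $X_{n,h}\subset\mathbb C^N$ be the set of all vectors

$$\sum_{i=1}^nc_i\sum_{|k|\leqslant M}\mathbf y_k(\omega_i)\,\varphi(b_i+k\epsilon A_i),\tag{6}$$

where $c_i\in\mathbb C$, $b_i\in\mathbb R$, $\omega_i\in S^{d-1}$, and the numbers $A_i\geqslant0$ have entropy (2) at most $h$. This set is a cone: it is invariant under multiplication by complex numbers.

Write $a_i=A_i\omega_i$ in (1) and apply lemma 2. The point $y$ enters only by changing $b_i$ to $b_i+a_i\cdot y$. Hence

$$Tg(y)\in X_{n,h}\quad\text{for every }g\in H_{n,h}(\varphi)\text{ and almost every }y.\tag{7}$$

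## 3. Upper bound

We record that one scale is enough to reach the order $n^{-r/d}$. The argument is a variant of those of Mhaskar [15] and Pinkus [18], and is included for completeness.

**Theorem 1.** Suppose that $\varphi$ is infinitely differentiable on an open interval $J$, and that $\varphi,\varphi',\varphi'',\dots$ are linearly independent on $J$. Then for $1\leqslant q\leqslant p\leqslant\infty$ and $n\geqslant1$
$$\operatorname{dist}\big(W_p^{r,d},H_{n,0}(\varphi),L_q\big)\leqslant Cn^{-r/d}.$$

*Proof.* Let $m\geqslant1$. By independence there are $b_0,\dots,b_m\in J$ for which the matrix $(\varphi^{(l)}(b_j))_{l,j=0}^m$ is invertible. Given $0\leqslant k\leqslant m$, choose $c_j$ with $\sum_jc_j\varphi^{(l)}(b_j)=k!\,\delta_{kl}$ for $0\leqslant l\leqslant m$. By Taylor's formula,
$$A^{-k}\sum_{j=0}^mc_j\varphi(At+b_j)\to t^k\qquad(A\to0+)$$
uniformly on $[-1,1]$. The same $m+1$ units serve for every $k$.

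Every polynomial of degree at most $m$ on $\mathbb R^d$ is a sum of $\binom{m+d-1}{d-1}$ functions $\pi_i(\omega_i\cdot x)$, where $|\omega_i|=1$ and $\pi_i$ is a polynomial of degree at most $m$ [18]. Use the same $A$ for all $i$. Then every such polynomial lies in the closure of $H_{n,0}(\varphi)$, provided $n\geqslant(m+1)^d$.

By Jackson's theorem, these polynomials approximate $W_p^{r,d}$ in $L_q$ with error at most $Cm^{-r}$. Taking $m=\lfloor n^{1/d}\rfloor-1$ proves the claim for $n\geqslant2^d$. For smaller $n$, use the zero network. □

## 4. Lower bound – lattice-algebraic functions

We first show that the cone $X_{n,h}$ has small metric entropy. We then construct a smooth function whose transform is far from this cone in the mean.

For $X\subset\mathbb C^N$, let $\mathcal N(X,\delta)$ be the largest number of points of $\{u\in X:|u|\leqslant1\}$ with mutual distances at least $\delta$.

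**Theorem 2.** Let $\varphi\in\mathcal A$, $h\geqslant0$ and $M^d\geqslant n$. Then for $0<\delta\leqslant1$
$$\ln\mathcal N(X_{n,h},\delta)\leqslant Cn\Big(1+h+\ln\frac{M^d}{n}\Big)\ln\frac6\delta .$$

The proof uses two known results. The first is the theorem of Kushnirenko [9], in the form given by Bernstein [1].

**Claim 1.** Suppose that the exponent vectors of all monomials of $D$ polynomials in $D$ variables lie in a convex polytope $\Pi\subset\mathbb R^D$. Then these polynomials have at most $D!\operatorname{vol}\Pi$ isolated common zeros in $(\mathbb C\setminus\{0\})^D$.

The second consists of Lelong's lower bound and the upper bound by the degree (see [3, chapter 3]).

**Claim 2.** Let $V$ be an irreducible complex affine variety of dimension $D$, and let $v$ be the volume of the unit ball of $\mathbb C^D$. The $2D$-dimensional volume of the part of $V$ in an open ball of radius $\rho$ is at most $v\rho^{2D}\deg V$. If the centre of the ball belongs to $V$, this volume is at least $v\rho^{2D}$.

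**Lemma 3.** Divide $\{1,\dots,m\}$ into non-empty groups $I_1,\dots,I_\ell$ of sizes $m_1,\dots,m_\ell$. Let $L\geqslant3m^{1/d}$ and $L'\geqslant1$ be integers. Let $P_j(z,w)$, $1\leqslant j\leqslant\ell$, be polynomial maps from $\mathbb C^d\times\mathbb C$ to $\mathbb C^N$, of degree at most $L$ in each coordinate of $z$ and at most $L'$ in $w$. Let $X$ be the image of the map
$$\Phi(c,z,w)=\sum_{j=1}^\ell\sum_{i\in I_j}c_iP_j(z_i,w_j),$$
which has $D=(d+1)m+\ell$ complex variables. Then for $0<\delta\leqslant1$
$$\mathcal N(X,\delta)\leqslant\Delta\Big(\frac6\delta\Big)^{2D},\qquad \Delta=\frac{(d!\,L^d)^m(DL')^\ell}{m_1!\cdots m_\ell!}.$$

*Proof.* The fibres of $\Phi$ may be infinite, so we first add some small coordinates. Let $\mathbf m(z)$ be the vector of all monomials of degree at most $L$ in each coordinate of $z\in\mathbb C^d$. For $t>0$ put
$$\Psi=\Big(\sum_{i=1}^mc_i\mathbf m(z_i),\ w_1,\dots,w_\ell\Big),\qquad\Phi_t=(\Phi,t\Psi).$$

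Take all $c_i=1$, and let the $z_i$ be distinct points of the grid $\{1,\dots,k\}^d$, where $k=\lceil m^{1/d}\rceil$. Since $2k-1\leqslant L$, tensor product Hermite interpolation shows that the $(d+1)m$ vectors $\mathbf m(z_i)$, $\partial_\nu\mathbf m(z_i)$ are linearly independent. Thus the differential of $\Psi$ is injective at this point. Consequently, the closure $V_t$ of the image of $\Phi_t$ is an irreducible variety of dimension $D$, and the generic fibre of $\Phi_t$ is finite.

We next show that $\deg V_t\leqslant\Delta$. Consider the points of $\mathbb C^D$ at which some coordinate vanishes or two of the $z_i$ coincide. They are mapped into a subvariety of $V_t$ of dimension less than $D$. Hence, over a dense Zariski open set $V'\subset V_t$, the fibres are non-empty, finite, and free of such points.

The map $\Phi_t$ is invariant under permutations of the pairs $(c_i,z_i)$ within each group. Every fibre over $V'$ therefore has at least $\prod m_j!$ points. A generic affine subspace of codimension $D$ meets $V_t$ in exactly $\deg V_t$ points, all in $V'$. Substituting $\Phi_t$ into the equations of this subspace gives $D$ polynomial equations with finitely many solutions. At least $\deg V_t\prod m_j!$ of these solutions lie in $(\mathbb C\setminus\{0\})^D$.

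Each monomial in these equations is of the form $1$, $w_j$, or $c_iz_i^{\beta}w_j^e$, with $\beta\in[0,L]^d$ and $e\leqslant L'$. Its exponent vector thus lies in the convex polytope
$$\Pi=\Big\{(\gamma_i,\beta_i)_{i=1}^m:\ \gamma_i\geqslant0,\ \sum_i\gamma_i\leqslant1,\ \beta_i\in[0,\gamma_iL]^d\Big\}\times[0,L']^\ell ,$$
where $\gamma_i$ is the exponent of $c_i$ and $\beta_i$ that of $z_i$. By Dirichlet's integral,
$$\operatorname{vol}\Pi=L^{dm}(L')^\ell\int_{\gamma_i\geqslant0,\ \sum\gamma_i\leqslant1}\prod_i\gamma_i^d\,d\gamma=\frac{(d!\,L^d)^m(L')^\ell}{((d+1)m)!}.$$
Since $D!/((d+1)m)!\leqslant D^\ell$, claim 1 gives $\deg V_t\leqslant\Delta$.

Finally, let $u_1,\dots,u_R\in X$ have norms at most $1$ and mutual distances at least $\delta$. Choose a preimage of each under $\Phi$. For small $t$, the images of these preimages under $\Phi_t$ are points of $V_t$ with norms at most $2$ and mutual distances at least $\delta$. The open balls of radius $\delta/2$ about them are disjoint and lie in the ball of radius $3$ about the origin. By claim 2,
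$$R\,v(\delta/2)^{2D}\leqslant v\,3^{2D}\Delta .\qquad\square$$

*Proof of theorem 2.* Order the units in (6) so that equal scales are consecutive. There are at most $2^n$ possible lists of multiplicities $(n_1,\dots,n_s)$. It is therefore enough to treat one list with entropy at most $h$.

Every point of $S^{d-1}$ has the form
$$\omega^\pm(u)=\frac{\big(2u,\ \pm(1-u\cdot u)\big)}{1+u\cdot u},\qquad u\in\mathbb R^{d-1}.$$
For $d=1$ this means $\omega^\pm=\pm1$. With the maps $p_l$ of (3), and with $z=(u,\tau)\in\mathbb C^d$, put
$$P_l^\pm(z,w)=(1+u\cdot u)^M\sum_{|k|\leqslant M}\mathbf y_k\big(\omega^\pm(u)\big)\,p_{l,k}(\tau,w).$$
Here $u\cdot u=\sum u_\nu^2$. These are polynomial maps of degree at most $2M$ in each coordinate of $u$, at most $\kappa M$ in $\tau$, and at most $\kappa M^2$ in $w$.

By (3), the $i$th summand of (6) is a linear combination of $2\kappa$ vectors $P_l^\pm(z_{il},w_l(\epsilon A_i))$, one for each $l$ and each sign. The unused sign receives zero coefficients. For given $l$, the last argument is the same for all units of a given scale. Hence the vectors (6) lie in a set $X$ as in lemma 3, with $2\kappa$ groups of size $n_j$ for each $j$, and with
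$$m=2\kappa n,\qquad\ell=2\kappa s,\qquad L=6\kappa M,\qquad L'=\kappa M^2 .$$
The condition $L\geqslant3m^{1/d}$ follows from $n\leqslant M^d$. Also $D\leqslant Cn$.

Put $\Lambda=\ln(M^d/n)\geqslant0$. From $n_j!\geqslant(n_j/e)^{n_j}$ we obtain
$$\ln\frac{(d!\,L^d)^m}{\prod_j(n_j!)^{2\kappa}}\leqslant2\kappa\sum_{j=1}^sn_j\ln\frac{CM^d}{n_j}\leqslant2\kappa n\,(C+\Lambda+h).\tag{8}$$

It remains to estimate the factor $(DL')^\ell$, which accounts for the free choice of the scales. The function $x\ln(en/x)$ increases on $[1,n]$, so
$$s\ln(en)\leqslant\sum_{j=1}^sn_j\ln\frac{en}{n_j}\leqslant n(1+h).$$
Since $\ln M\leqslant\ln n+\Lambda$ and $s\leqslant n$, it follows that
$$\ell\ln(DL')\leqslant Cs\big(\ln(en)+\Lambda\big)\leqslant Cn(1+h+\Lambda).\tag{9}$$

By (8) and (9), $\ln\Delta\leqslant Cn(1+h+\Lambda)$. The theorem now follows from lemma 3. □

To return to the Sobolev class we use Dudley's inequality. The following form is obtained by integrating its tail version [19, section 8.1].

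**Claim 3.** Let $Z$ be a random vector in $\mathbb C^N$, and let $\theta>0$ be such that $\mathbf E\exp(\operatorname{Re}\langle Z,u\rangle)\leqslant\exp(\theta^2|u|^2/2)$ for all $u\in\mathbb C^N$. Then for every cone $X\subset\mathbb C^N$
$$\Big(\mathbf E\sup_{u\in X,\ |u|\leqslant1}|\langle Z,u\rangle|^2\Big)^{1/2}\leqslant C\theta\Big(1+\int_0^1\sqrt{\ln\mathcal N(X,\delta)}\,d\delta\Big),$$
where $C$ is an absolute constant.

**Lemma 4.** There is a constant $c_0>0$, depending only on $d$, with the following property. Suppose that $1\leqslant Q\leqslant c_0M^d$, and that $\ln\mathcal N(X_{n,h},\delta)\leqslant Q\ln(6/\delta)$ for $0<\delta\leqslant1$. Then for $1\leqslant p\leqslant\infty$ and $2\leqslant q\leqslant\infty$
$$\operatorname{dist}\big(W_p^{r,d},H_{n,h}(\varphi),L_q\big)\geqslant cM^{-r}.$$

*Proof.* Fix a real Schwartz function $\eta$ with $\int\eta^2=1$ and with $\hat\eta$ supported in $B^d$. Let $\varepsilon_j$, $j\in\mathbb Z^d$, be independent uniform random signs, and put
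$$f(x)=\sum_{j\in\mathbb Z^d}\varepsilon_j\,\eta(Mx-j).$$
For every choice of signs and every multi-index $\beta$,
$$\sup_x|\partial^\beta f(x)|\leqslant C_\beta M^{|\beta|}.\tag{10}$$

Let $G=T[\eta(M\,\cdot)]$. Then
$$Tf(y)=\sum_j\varepsilon_jG(y-j/M),\qquad\hat G(\xi)=M^{-d}\hat\eta(\xi/M)\,\mathbf Y(E(\xi)).$$
For $u\in\mathbb C^N$, the Fourier transform of $|\langle G,u\rangle|^2$ is supported in $B^d(2M)$. This ball contains no non-zero point of $2\pi M\mathbb Z^d$. The formulas of Poisson and Plancherel therefore give, for every $y$,
$$\sum_j|\langle G(y-j/M),u\rangle|^2=(2\pi M)^{-d}\int|\hat\eta(\xi/M)|^2\,|\langle\mathbf Y(E(\xi)),u\rangle|^2d\xi .\tag{11}$$
Summing (11) over an orthonormal basis of $\mathbb C^N$ and using $|\mathbf Y|=1$, we find
$$\mathbf E|Tf(y)|^2=1.\tag{12}$$

The map $E$ takes $B^d(M)$ bijectively onto a spherical cap of geodesic radius $1/4$. Its Jacobian there is $\epsilon^d\big(\sin(\epsilon|\xi|)/(\epsilon|\xi|)\big)^{d-1}\geqslant cM^{-d}$. By (4), the right-hand side of (11) is thus at most
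$$C\int_{S^d}|\langle\mathbf Y,u\rangle|^2\leqslant CM^{-d}|u|^2.$$
Since $\cosh x\leqslant e^{x^2/2}$, claim 3 applies to $Z=Tf(y)$ with $\theta^2=CM^{-d}$. Write $\Theta(Z)=\sup\{|\langle Z,u\rangle|:u\in X_{n,h},\ |u|\leqslant1\}$. For sufficiently small $c_0$ we obtain
$$\mathbf E\,\Theta(Tf(y))^2\leqslant CQM^{-d}\leqslant\tfrac12 .\tag{13}$$

By (12), (13) and Fubini's theorem, the signs can be fixed so that
$$\int_{B^d(1/4)}\Big(|Tf(y)|^2-\Theta(Tf(y))^2\Big)dy\geqslant\tfrac12\operatorname{vol}B^d(1/4).$$
For every $Z\in\mathbb C^N$ and every $u$ in the cone $X_{n,h}$,
$$|Z-u|^2\geqslant|Z|^2-2\Theta(Z)|u|+|u|^2\geqslant|Z|^2-\Theta(Z)^2 .$$
Using (7) and lemma 1, we conclude that every $g\in H_{n,h}(\varphi)\cap L_2$ satisfies
$$\int_{B^d(1/2)}|f-g|^2\geqslant\int_{B^d(1/4)}|Tf-Tg|^2\geqslant\tfrac12\operatorname{vol}B^d(1/4).\tag{14}$$
Networks outside $L_2$ have infinite error and may be ignored.

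Fix a smooth function $\chi$, supported in $B^d$ and equal to $1$ on $B^d(1/2)$. By (10), the function $c_1M^{-r}\chi f$ belongs to $W_p^{r,d}$ for a suitable constant $c_1>0$. The set $H_{n,h}(\varphi)$ is invariant under multiplication by real numbers, so (14) proves the lemma for $q=2$. Hölder's inequality gives the case $q>2$. □

Combining the two estimates gives our main result.

**Theorem 3.** Let $\varphi\in\mathcal A$, $d\geqslant1$, $r\geqslant1$, $1\leqslant p\leqslant\infty$ and $2\leqslant q\leqslant\infty$. Then for all $n\geqslant1$ and $h\geqslant0$
$$\operatorname{dist}\big(W_p^{r,d},H_{n,h}(\varphi),L_q\big)\geqslant\frac{c}{\big(n(1+h)\big)^{r/d}},$$
where $c$ does not depend on $n$ or $h$.

*Proof.* Let $K\geqslant1$ and $M=\lceil(Kn(1+h))^{1/d}\rceil$. Then $n\leqslant M^d\leqslant2^dKn(1+h)$, so $\ln(M^d/n)\leqslant\ln(2^dK)+h$. By theorem 2, the entropy hypothesis of lemma 4 holds with
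$$Q=Cn(1+h)(1+\ln K)\leqslant C\,\frac{1+\ln K}{K}\,M^d,$$
where $C\geqslant1$ is independent of $K$. Choose $K$, depending only on $d$ and $\varphi$, so that $Q\leqslant c_0M^d$. Lemma 4 completes the proof. □

## 5. Lower bound – the standard sigmoid

By example (a), theorem 3 applies to $\sigma$. The derivatives of $\sigma$ have poles of different orders at $\mathrm i\pi$, so they are linearly independent on every interval, and theorem 1 applies as well. Since $H_{n,0}(\sigma)\subset H_{n,h}(\sigma)$, we obtain the following refinement of [12, corollary 2].

**Theorem 4.** Let $2\leqslant q\leqslant p\leqslant\infty$. Then for all $n\geqslant1$ and $0\leqslant h\leqslant\ln n$
$$\frac{c}{\big(n(1+h)\big)^{r/d}}\leqslant\operatorname{dist}\big(W_p^{r,d},H_{n,h}(\sigma),L_q\big)\leqslant\frac{C}{n^{r/d}} .$$

The same statement holds for $\tanh$, SiLU, Mish and the Gaussian. These functions belong to $\mathcal A$, and they are analytic without being exponential polynomials, so their derivatives are linearly independent.

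**Remark 1.** By (2), networks with at most $s$ scales satisfy the lower bound $c(n\ln(1+s))^{-r/d}$. For example, if the scales are powers of $2$ between $n^{-B}$ and $n^B$, with $B$ fixed, the factor $\ln n$ of [12] becomes $\ln\ln n$.

**Remark 2.** The exact order for $H_n(\sigma)$ itself remains open. Theorem 4 does restrict how a gain could occur. If networks with at most $s$ scales approximate $W_p^{r,d}$ with error $(Kn)^{-r/d}$, then $1+s\geqslant e^{cK}$. In particular, the order $(n\ln n)^{-r/d}$ could be attained only by networks whose number of distinct scales is a positive power of $n$.

We conclude with three families for which the two bounds meet.

**Corollary 1.** Let $2\leqslant q\leqslant p\leqslant\infty$ and $n\geqslant2$. Fix an integer $s\geqslant1$ and numbers $B\geqslant1$ and $0<\vartheta<1$. Let $H$ be the set of networks in $H_n(\sigma)$ defined by any one of the following conditions:

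1. There are at most $s$ distinct scales.
2. Apart from at most $n/\ln n$ arbitrary units, there are at most $s$ distinct scales.
3. In some order, the multiplicities of the scales satisfy $n_j\leqslant Bn\vartheta^{j-1}$, as in a multi-resolution expansion.

Then
$$c\,n^{-r/d}\leqslant\operatorname{dist}\big(W_p^{r,d},H,L_q\big)\leqslant C\,n^{-r/d},$$
where $c$ may also depend on $s$, $B$ and $\vartheta$.

*Proof.* In each case $H$ contains $H_{n,0}(\sigma)$, which gives the upper bound. For the lower bound it suffices, by theorem 4, to bound the scale entropy independently of $n$.

In case 1 the entropy is at most $\ln s$. In case 2, first treat the exceptional units as one additional group, which gives entropy at most $\ln(s+1)$. Splitting that group into single units adds at most $(\ln n)^{-1}\ln n=1$, and merging groups of equal scale does not increase the entropy. In case 3, the inequality $x\ln(1/x)\leqslant\sqrt x$ bounds the entropy by $\sqrt B/(1-\sqrt\vartheta)$. □
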